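# The Exact Complexity Exponent of Lasso and Elastic Net Paths

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe grid search certifies a regularization path at accuracy $\epsilon$ with $O(\epsilon^{-1/2})$ training runs, and no piecewise constant approximation does better. We determine the complexity when the form of the approximation is unrestricted. For $\ell_1$-penalized problems whose smooth part has condition number $\kappa>1$ and Lipschitz Hessian, the dimension-free worst-case complexity is, up to logarithmic factors,
$$\epsilon^{-1/(2s_\kappa)},\qquad s_\kappa=1+\frac2\pi\arctan\frac1{\sqrt\kappa}.$$
This class contains the full-rank Lasso, the elastic net and elastic net logistic regression. Linear interpolation with a duality gap test attains the rate. The lower bound is unconditional. It applies to all linear combinations of stored models, and to all deterministic algorithms using exact solves and matrix–vector products. The main tool is a sharp inequality for soft-thresholding in fractional Sobolev spaces. As a consequence, we also obtain the optimal exponent for the number of training runs in global hyperparameter selection.

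## 1 Introduction

Sparse estimators are rarely computed for a single regularization parameter $\lambda$. One usually wants the whole path of solutions, either to inspect it or to select a model on held-out data. For the Lasso (Tibshirani, 1996) this path is piecewise linear, but it can have exponentially many pieces (Mairal and Yu, 2012).

Approximate paths avoid this difficulty. Mairal and Yu (2012) and Giesen et al. (2012) obtained bounds of order $\epsilon^{-1/2}$ on their size. Ndiaye et al. (2019) extended this rate to losses such as the logistic one, proved a lower bound of the same order for strongly convex dual losses, and deduced global guarantees on the validation error. These results leave open how much work a path requires, for two reasons:

- The lower bounds concern methods that reuse one solution over an interval of parameters. They apply even when the exact path is a straight line.
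- Faster methods based on interpolation (Liu and Grigas, 2023; Dong et al., 2025) need a smooth objective. An $\ell_1$ path has a kink at every change of support, and the number of kinks has no dimension-free bound.

**Contributions.** We show that, uniformly in the dimension, an $\ell_1$ path has $s$ derivatives in $L^2$ for every $s<s_\kappa$. We deduce that bisection with a duality gap test needs $O(\epsilon^{-1/(2s_\kappa)}\log(1/\epsilon))$ training runs. This is polynomially fewer than safe grid search for every fixed $\kappa$. For every $\kappa>1$, we then construct Lasso problems that require $\Omega(\epsilon^{-1/(2s_\kappa)})$ stored vectors or queries. Table 1 lists some values of the exponents.

| | $\kappa\to1$ | $\kappa=3$ | $\kappa=10$ | $\kappa=100$ | Safe grid search |
|---|---|---|---|---|---|
| Path, exponent of $1/\epsilon$ | $1/3$ | $3/8$ | $0.418$ | $0.470$ | $1/2$ |
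| Validation, exponent of $1/\epsilon_v$ | $2/3$ | $3/4$ | $0.837$ | $0.940$ | $1$ |

*Table 1. The optimal exponents $1/(2s_\kappa)$ and $1/s_\kappa$. Those of safe grid search are their limits as $\kappa\to\infty$.*

**Notation.** The Euclidean, operator and $L^2$ norms are written $\|\cdot\|$. For $\lambda>0$, $\mathrm{clip}_\lambda$ is the projection onto $[-\lambda,\lambda]$. We set $\mathrm{soft}_\lambda=\mathrm{Id}-\mathrm{clip}_\lambda$ and $R_\lambda=\mathrm{soft}_\lambda-\mathrm{clip}_\lambda$. These maps act coordinatewise on vectors. With $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$ and $0<\alpha<1/2$, we use the seminorm
$$\|f\|_\alpha^2=\frac1{2\pi}\int|\xi|^{2\alpha}\|\hat f(\xi)\|^2d\xi=\frac{\Gamma(1+2\alpha)\sin\pi\alpha}{2\pi}\iint\frac{\|f(t)-f(t')\|^2}{|t-t'|^{1+2\alpha}}\,dt\,dt',\tag{1}$$
with inner product $\langle\cdot,\cdot\rangle_\alpha$. We put $\alpha_\kappa=s_\kappa-1$.

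## 2 Problem setup

We consider
$$\hat\beta_\lambda=\operatorname*{argmin}_{\beta\in\mathbb R^p}P_\lambda(\beta),\qquad P_\lambda(\beta)=F(\beta)+\lambda\|\beta\|_1,\tag{2}$$
under two assumptions.

**A1.** $\mu I\preceq\nabla^2F\preceq LI$, with $\mu>0$ and $\kappa=L/\mu>1$.

**A2.** $\nabla^2F$ is $M$-Lipschitz in operator norm.

The Lasso has $F(\beta)=\frac12\|y-X\beta\|^2$ and $M=0$. Adding a fixed ridge term $\frac\mu2\|\beta\|^2$ gives the elastic net (Zou and Hastie, 2005), which satisfies A1 for every design. The averaged logistic loss with this ridge term and $\|x_i\|\le1$ satisfies both assumptions, with $L=\mu+1/4$ and $M=1/4$.

Throughout, we normalize the problem so that
$$\mu L=1,\qquad F(0)-\min F\le1.$$
This loses no generality. Given $D>0$ with $D\ge F(0)-\min F$, replace $F$ by $F(\eta\,\cdot)/D$, where $\eta^2=D/\sqrt{\mu L}$. Then $(\lambda,\epsilon,M)$ becomes $(\lambda\eta/D,\epsilon/D,M\eta^3/D)$.

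The letters $c$ and $C$ denote positive constants depending only on $\kappa$ and $M$. They never depend on the sample size, on $p$ or on $\lambda$.

**Definition 1 ($\epsilon$-path).** An $\epsilon$-path on $[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)$ is a map $\lambda\mapsto\beta_\lambda$ such that $P_\lambda(\beta_\lambda)-P_\lambda(\hat\beta_\lambda)\le\epsilon$ on this range. Its *rank* is the dimension of the span of its values.

A path whose values are linear combinations of $T$ stored vectors has rank at most $T$. This covers grids, splines, polynomial expansions and reduced bases. By strong convexity, every $\epsilon$-path satisfies
$$\|\beta_\lambda-\hat\beta_\lambda\|\le\sqrt{2\epsilon/\mu}.\tag{3}$$
Our certificates use the duality gap. For $\|v\|_\infty\le\lambda$, weak duality gives
$$P_\lambda(\beta)-P_\lambda(\hat\beta_\lambda)\le\mathrm{Gap}_\lambda(\beta,v):=P_\lambda(\beta)+F^*(-v).$$

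## 3 Regularity and approximation path

All proofs are in the Appendix.

### 3.1 Regularity estimates

Bourdaud and Meyer (1991) and Oswald (1992) proved that $u\mapsto|u|$ is bounded on $H^s$ for $1<s<3/2$. Musina and Nazarov (2017) showed that it strictly increases the seminorm of functions that change sign, and Hientzsch et al. (2026) gave explicit constants. We need the best constant for $R_\lambda$, because this constant determines the complexity exponent. We know of no earlier computation of it.

**Theorem 1 (Sharp thresholding inequality).** *Let $0<\alpha<1/2$ and $\lambda>0$. If $u:\mathbb R\to\mathbb R^p$ is Lipschitz and $u'$ has compact support, then*
$$\|(R_\lambda\circ u)'\|_\alpha\le K_\alpha\|u'\|_\alpha,\qquad K_\alpha=\tan\Big(\frac\pi4+\frac{\pi\alpha}2\Big).$$
*The constant $K_\alpha$ cannot be decreased.*

The link with Problem (2) is the Peaceman–Rachford iteration (Lions and Mercier, 1979). It alternates $R_\lambda$ with a smooth map that contracts by the factor
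$$\rho=\frac{\sqrt\kappa-1}{\sqrt\kappa+1}$$
(Giselsson and Boyd, 2017). We run this iteration on whole paths. Their roughness stays bounded when $\rho K_\alpha<1$, which is equivalent to $\alpha<\alpha_\kappa$.

**Proposition 1 (Regularity of the path).** *Fix $\lambda_0>0$. For $t\in[1,2]$, let*
$$x(t)=\hat\beta_{\lambda_0t}/t,\qquad\zeta(t)=-\nabla F(\hat\beta_{\lambda_0t})/t.$$
*These maps extend to $C$-Lipschitz maps on $\mathbb R$, bounded by $C$, such that*
$$\|x'\|_\alpha+\|\zeta'\|_\alpha\le\frac C{\alpha_\kappa-\alpha}\qquad\text{for }\alpha_\kappa/2\le\alpha<\alpha_\kappa.$$

Gaining regularity from the slack in a contraction is a classical idea for elliptic equations (Meyers, 1963). Exponents of arctangent type also occur there (Piccinini and Spagnolo, 1972).

### 3.2 Discretization strategy

A *training run* at $\lambda$ with tolerance $\epsilon_c$ returns a pair $(\beta,z)$ such that
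$$z\in\partial\|\beta\|_1,\qquad\|\nabla F(\beta)+\lambda z\|\le\epsilon_c.\tag{4}$$
Two such pairs certify the whole segment between them.

**Lemma 1 (Gap along a chord).** *Let $(\beta_\pm,z_\pm)$ satisfy (4) at $\lambda_-<\lambda_+$. Let $\beta_\lambda$ and $v_\lambda$ be the affine interpolants of $\beta_\pm$ and of $\lambda_\pm z_\pm$. For every $\lambda\in[\lambda_-,\lambda_+]$, we have $\|v_\lambda\|_\infty\le\lambda$ and $\mathrm{Gap}_\lambda(\beta_\lambda,v_\lambda)\le Q$, where*
$$Q=\frac14\langle z_+-z_-,\ \lambda_-\beta_+-\lambda_+\beta_-\rangle+\frac1{2\mu}\Big(\epsilon_c+\frac M8\|\beta_+-\beta_-\|^2\Big)^2.$$

**Algorithm 1** (`interpolated_path`)

*Input:* $F$, an accuracy $\epsilon\in(0,1]$ and a range $[\lambda_{\min},\lambda_{\max}]$.

1. Set $\epsilon_c=\epsilon/(8\kappa(1+M))$ and $\ell=\lceil\log_2(\lambda_{\max}/\lambda_{\min})\rceil$.
2. Train at $2^k\lambda_{\min}$ for $k=0,\dots,\ell$.
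3. While two consecutive grid points have $Q>\epsilon$, train at their midpoint and add it to the grid.
4. Return the piecewise linear interpolant of the computed vectors.

### 3.3 Scope of earlier lower bounds

Our upper bound is consistent with the lower bounds of Giesen et al. (2012) and Ndiaye et al. (2019), which count the distinct values of an approximate path. Take $p=1$ and $F(\beta)=(1-\beta)^2/2$, so that $\hat\beta_\lambda=1-\lambda$ on $(0,1]$. A single vector is $\epsilon$-optimal on an interval of length at most $2\sqrt{2\epsilon}$. A piecewise constant path therefore needs $\Omega(\epsilon^{-1/2})$ values, although one chord is exact.

A lower bound against all methods must instead make the path visit many independent directions.

### 3.4 Complexity and conditioning

**Lower bound.** Consider an algorithm that knows $y$, the dimensions and the parameter range. It accesses $X$ through *queries*, each of which returns a product $Xv$, a product $X^\top v$, or an exact Lasso solution $\hat\beta_\lambda$. Its computation and its output format are unrestricted.

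**Theorem 2.** *Fix $\kappa>1$. For every integer $T\ge1$, there are a square matrix $X$ with $\mu I\preceq X^\top X\preceq LI$, a vector $y$ with $\|y\|\le1$, and a number $\lambda_0>0$ with the following properties. For the Lasso on $[\lambda_0,2\lambda_0]$ and every $\epsilon\le c\,T^{-2s_\kappa}$:*

1. *every $\epsilon$-path has rank greater than $T$;*
2. *every deterministic algorithm making at most $T$ queries fails to return an $\epsilon$-path on $(XO,y)$, for some orthogonal matrix $O$.*

The hard design discretizes a union of two orthogonal systems whose mutual Gram operator is a multiple of the Hilbert transform. Its dimension grows with $T$, as it must.

**Upper bound.**

**Theorem 3.** *Under A1 and A2, Algorithm 1 returns an $\epsilon$-path after at most*
$$T_\epsilon\le C\,\Big\lceil\log_2\frac{\lambda_{\max}}{\lambda_{\min}}\Big\rceil\,\epsilon^{-1/(2s_\kappa)}\log\frac e\epsilon$$
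*training runs. Each run can be carried out with $C\log(e/\epsilon)$ evaluations of $\nabla F$.*

Thus $1/(2s_\kappa)$ is the exact worst-case exponent for the number of linear pieces and for the rank. It is also the exact exponent for the numbers of training runs and of gradient evaluations used by deterministic algorithms.

## 4 Validation path

Let $E_v$ be a convex, 1-Lipschitz validation error, such as $\|y'-X'\beta\|$ with $\|X'\|\le1$. We seek $\tilde\lambda\in[\lambda_{\min},\lambda_{\max}]$ such that
$$E_v(\hat\beta_{\tilde\lambda})\le\min_{\lambda\in[\lambda_{\min},\lambda_{\max}]}E_v(\hat\beta_\lambda)+\epsilon_v.\tag{5}$$
Ndiaye et al. (2019) reduce this task to computing a path at accuracy of order $\epsilon_v^2$, which costs $O(1/\epsilon_v)$ runs with their grids. We use the same reduction. Along each chord, minimizing $E_v$ is a one-dimensional convex problem that needs no training.

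**Proposition 2.** *For $\epsilon_v\le1$, one can achieve (5) with $C\ell\,\epsilon_v^{-1/s_\kappa}\log(e/\epsilon_v)$ training runs. Conversely, no deterministic algorithm that accesses $X$ only through $T\ge1$ exact solves can guarantee (5) when $\epsilon_v\le c\,T^{-s_\kappa}$. This holds even for the Lasso with a single validation example.*

The lower bound is a query bound. It complements the result of Sharma (2026) that deciding whether the Lasso attains zero validation error is NP-complete, which uses designs with exponentially separated entries.

## 5 Conclusion

The condition number determines the worst-case smoothness of an $\ell_1$ path, and hence the exponent of its approximation cost. Linear interpolation attains this exponent, so higher-order schemes cannot improve it in the worst case. Logarithmic factors still separate our bounds, and the query lower bounds are proved only for deterministic algorithms. The exact exponents for several hyperparameters, and for group or nuclear norm penalties, are not settled here.

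## 6 Appendix

### 6.1 Proof of the thresholding inequality

Write $\theta=\sin\pi\alpha$ and $\gamma=\cos\pi\alpha$. Let $U_\varphi$ be the Fourier multiplier $e^{i\varphi\,\mathrm{sign}\,\xi}$. It maps real functions to real functions and preserves $\|\cdot\|_\alpha$.

A *step function* is a finite linear combination of indicators of bounded intervals. Its seminorm is finite because $\alpha<1/2$. For step functions with $fg=0$ almost everywhere, define the absolutely convergent integral
$$B(f,g)=\iint_{t<t'}\frac{f(t)g(t')}{(t'-t)^{1+2\alpha}}\,dt\,dt'.$$

**Lemma 2.** *There is $k=k(\alpha)>0$ such that, for all such $f,g$ and all $\varphi$,*
$$-\langle U_\varphi f,g\rangle_\alpha=k\big[\sin(\pi\alpha+\varphi)B(f,g)+\sin(\pi\alpha-\varphi)B(g,f)\big].$$

*Proof.* We use the classical formula
$$|\xi|^{2\alpha}e^{i\pi\alpha\,\mathrm{sign}\,\xi}=k_0\int_0^\infty\frac{1-e^{-ih\xi}}{h^{1+2\alpha}}\,dh,\qquad k_0=\frac{2\alpha}{\Gamma(1-2\alpha)}.$$
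By Fubini, Plancherel and $fg=0$, it gives $\langle U_{\pi\alpha}f,g\rangle_\alpha=-k_0B(f,g)$. Exchanging $f$ and $g$ gives $\langle U_{-\pi\alpha}f,g\rangle_\alpha=-k_0B(g,f)$. The lemma follows, with $k=k_0/\sin2\pi\alpha$, from
$$\sin(2\pi\alpha)\,U_\varphi=\sin(\pi\alpha+\varphi)\,U_{\pi\alpha}+\sin(\pi\alpha-\varphi)\,U_{-\pi\alpha}.\qquad\square$$

**Lemma 3.** *Let $x$ be a primitive of a step function. Put $f_{\rm out}=x'\mathbf 1_{xx'>0}$ and $f_{\rm in}=x'\mathbf 1_{xx'<0}$. Then $B(f_{\rm out},f_{\rm in})\le0$.*

*Proof.* The kernel $h^{-1-2\alpha}$ is a positive mixture of the kernels $e^{-\sigma h}$, $\sigma>0$. It therefore suffices to show that $\int Yf_{\rm in}\le0$, where
$$Y(t)=\int_{-\infty}^te^{-\sigma(t-t')}f_{\rm out}(t')\,dt'.$$
Outside a finite set, $Y'=f_{\rm out}-\sigma Y$ and $x'=f_{\rm out}+f_{\rm in}$. Define
$$W=\begin{cases}\frac12(|Y|-|x|)_+^2&\text{if }xY\ge0,\\[2pt] \frac12Y^2-xY&\text{if }xY\le0.\end{cases}$$
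The two expressions agree when $xY=0$. The function $W$ is continuous, piecewise smooth and nonnegative, and it vanishes near $-\infty$. We claim that $W'\le-Yf_{\rm in}$ almost everywhere.

Suppose that $x>0$, so that $f_{\rm out}\ge0\ge f_{\rm in}$. If $Y\ge0$, then
$$W'=(Y-x)_+(-\sigma Y-f_{\rm in})\le-Yf_{\rm in}.$$
If $Y<0$, then
$$W'=-xf_{\rm out}-\sigma Y(Y-x)-Yf_{\rm in}\le-Yf_{\rm in}.$$
The case $x<0$ follows by changing all signs. On an interval where $x=0$, we have $f_{\rm in}=0$ and $W'=-\sigma Y^2$. This proves the claim, and integrating it proves the lemma. $\square$

*Proof of the inequality in Theorem 1.* Squared seminorms add over coordinates, so we may take $p=1$. By scaling, we may take $\lambda=1$.

Assume first that $u'$ is a step function. Let $x=\mathrm{soft}_1(u)$ and $z=\mathrm{clip}_1(u)$, and split $x'$ as in Lemma 3. The step functions $f_{\rm out}$, $f_{\rm in}$ and $z'$ have pairwise zero products.

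If $x(t)>0$, then $z=1$ near $t$, while $z\le1$ everywhere. Integration by parts gives
$$\int_t^\infty\frac{z'(t')\,dt'}{(t'-t)^{1+2\alpha}}=(1+2\alpha)\int_t^\infty\frac{z(t')-1}{(t'-t)^{2+2\alpha}}\,dt'\le0,$$
$$\int_{-\infty}^t\frac{z'(t')\,dt'}{(t-t')^{1+2\alpha}}=(1+2\alpha)\int_{-\infty}^t\frac{1-z(t')}{(t-t')^{2+2\alpha}}\,dt'\ge0.$$
If $x(t)<0$, both signs are reversed, and so are those of $f_{\rm out}(t)$ and $f_{\rm in}(t)$. Hence
$$B(f_{\rm out},z')\le0,\qquad B(z',f_{\rm in})\le0.\tag{6}$$

We now rotate the two parts of $x'$ in opposite directions. Set
$$\psi=\pi/2-\pi\alpha,\qquad Z=U_{-\psi}f_{\rm out}+U_\psi f_{\rm in}.$$
The pair of sines in Lemma 2 equals $(\theta,\theta)$ at $\varphi=0$, $(1,1-2\gamma^2)$ at $\varphi=\psi$, and $(\theta,\theta-4\theta\gamma^2)$ at $\varphi=2\psi$. Changing the sign of $\varphi$ swaps the pair. By Lemma 3 and (6),
$$\|Z\|_\alpha^2=\|x'\|_\alpha^2+8k\theta\gamma^2B(f_{\rm out},f_{\rm in})\le\|x'\|_\alpha^2,$$
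$$-\langle Z,z'\rangle_\alpha=-\frac{\langle x',z'\rangle_\alpha}\theta-2k\gamma^2\big[B(f_{\rm out},z')+B(z',f_{\rm in})\big]\ge-\frac{\langle x',z'\rangle_\alpha}\theta.$$
The Cauchy–Schwarz inequality yields $-\langle x',z'\rangle_\alpha\le\theta\|x'\|_\alpha\|z'\|_\alpha$. Consequently,
$$\|x'-z'\|_\alpha^2-\|x'+z'\|_\alpha^2\le\theta\big(\|x'-z'\|_\alpha^2+\|x'+z'\|_\alpha^2\big).$$
Since $u=x+z$, $R_1(u)=x-z$ and $(1+\theta)/(1-\theta)=K_\alpha^2$, this is the desired inequality.

In general, we may assume $\|u'\|_\alpha<\infty$. Because $\alpha<1/2$, the function $u'$ is a limit in $H^\alpha$ of step functions supported in a fixed interval. Their primitives $u_n$, with $u_n(-\infty)=u(-\infty)$, converge uniformly to $u$. The functions $(R_1\circ u_n)'$ are bounded in $L^2$, so they converge weakly to $(R_1\circ u)'$. The inequality follows because $\|\cdot\|_\alpha$ is weakly lower semicontinuous on $L^2$. $\square$

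Optimality of $K_\alpha$ is proved at the end of Section 6.5.

### 6.2 Proof of the regularity of the path

Let $\mathcal C=2(\mathrm{Id}+\nabla F)^{-1}-\mathrm{Id}$, so that
$$\mathcal C(\beta+\nabla F(\beta))=\beta-\nabla F(\beta).$$
Its Jacobian at $\beta+\nabla F(\beta)$ is $2(I+\nabla^2F(\beta))^{-1}-I$. By A2, the Jacobian is $2M$-Lipschitz. By A1 and $\mu L=1$, its norm is at most $(1-\mu)/(1+\mu)=\rho$. The minimizer of $F$ is fixed by $\mathcal C$ and has norm at most $\sqrt{2/\mu}$, so $\|\mathcal C(0)\|\le C$.

Fix a smooth map $\tau:\mathbb R\to[1/2,3]$ with $\tau(t)=t$ on $[1,2]$ and $\tau'$ supported in $[0,3]$. Extend $x$ and $\zeta$ by replacing $t$ with $\tau(t)$ in their definitions, and put $u=x+\zeta$. Optimality means that $\zeta\in\lambda_0\,\partial\|x\|_1$. Therefore $R_{\lambda_0}(u)=x-\zeta$, and
$$u=\tau^{-1}\mathcal C\big(\tau R_{\lambda_0}(u)\big).$$

Starting from $u_0=0$, define
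$$v_n=R_{\lambda_0}(u_n),\qquad u_{n+1}=\tau^{-1}\mathcal C(\tau v_n).$$
The map $R_{\lambda_0}$ is 1-Lipschitz and fixes $0$. For each $t$, the iteration is thus a $\rho$-contraction. It follows that $\sup_t\|u_n(t)\|\le C$ and that $u_n\to u$ uniformly.

Let $J_n(t)$ be the Jacobian of $\mathcal C$ at $\tau(t)v_n(t)$. Almost everywhere,
$$u_{n+1}'=J_nv_n'+r_n,\qquad r_n=\frac{\tau'}\tau(J_nv_n-u_{n+1}).$$
This gives $\|u_{n+1}'(t)\|\le\rho\|u_n'(t)\|+C$, so all $u_n$ and $v_n$ are $C$-Lipschitz. Hence $J_n$ and $r_n$ are bounded and Lipschitz, uniformly in $n$. As $v_n'$ and $r_n$ vanish outside $[0,3]$, we obtain
$$\|u_{n+1}'(t)-u_{n+1}'(t')\|\le\rho\|v_n'(t)-v_n'(t')\|+C\min(1,|t-t'|)\,\mathbf 1_{\{t,t'\}\cap[0,3]\ne\emptyset}.$$
Insert this in the double integral (1). The last term has bounded norm, uniformly for $\alpha\in[\alpha_\kappa/2,\alpha_\kappa]$. Minkowski's inequality and Theorem 1 give
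$$\|u_{n+1}'\|_\alpha\le\rho K_\alpha\|u_n'\|_\alpha+C.\tag{7}$$

Since $\tan(\pi\alpha_\kappa/2)=\mu$, we have $K_{\alpha_\kappa}=1/\rho$. Also $dK_\alpha/d\alpha\ge\pi$, so
$$1-\rho K_\alpha\ge\pi\rho(\alpha_\kappa-\alpha).$$
Induction and lower semicontinuity give $\|u'\|_\alpha\le C/(\alpha_\kappa-\alpha)$. Finally, $x$ and $\zeta$ equal $(u\pm R_{\lambda_0}(u))/2$, so one more application of Theorem 1 proves Proposition 1. $\square$

### 6.3 Proof of the upper bound

*Proof of Lemma 1.* Write $\lambda=(1-w)\lambda_-+w\lambda_+$. Feasibility of $v_\lambda$ follows from $\|z_\pm\|_\infty\le1$. The gap equals
$$\big[\lambda\|\beta_\lambda\|_1-\langle v_\lambda,\beta_\lambda\rangle\big]+\big[F(\beta_\lambda)+F^*(-v_\lambda)+\langle v_\lambda,\beta_\lambda\rangle\big].$$
By convexity of the norm and $\|\beta_\pm\|_1=\langle z_\pm,\beta_\pm\rangle$, the first bracket is at most
$$w(1-w)\langle z_+-z_-,\ \lambda_-\beta_+-\lambda_+\beta_-\rangle.$$
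This inner product is nonnegative, since it equals
$$\lambda_-\big(\|\beta_+\|_1-\langle z_-,\beta_+\rangle\big)+\lambda_+\big(\|\beta_-\|_1-\langle z_+,\beta_-\rangle\big).$$
By strong convexity, the second bracket is at most $\|\nabla F(\beta_\lambda)+v_\lambda\|^2/(2\mu)$. By A2, $\nabla F(\beta_\lambda)$ is within $\frac M8\|\beta_+-\beta_-\|^2$ of the affine interpolant of $\nabla F(\beta_\pm)$. Applying (4) concludes the proof. $\square$

*Proof of Theorem 3.* Lemma 1 proves correctness. We count the splits in one initial interval $[\lambda_0,2\lambda_0]$, following the method of Birman and Solomyak (1967).

*Exact solutions.* For $I=[t_-,t_+]\subset[1,2]$ of length $h$, let
$$G(I)=\langle\zeta(t_+)-\zeta(t_-),\ x(t_+)-x(t_-)\rangle.$$
This is nonnegative by monotonicity of the subdifferential. Each $\zeta_j$ is locally constant on $\{x_j\ne0\}$, and $x_j'=0$ almost everywhere on $\{x_j=0\}$. Thus $\langle\zeta',x'\rangle=0$ almost everywhere, and
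$$G(I)=-\frac12\iint_{I\times I}\langle\zeta'(t)-\zeta'(t'),\ x'(t)-x'(t')\rangle\,dt\,dt'.$$
Take $\delta=\alpha_\kappa/(2\log(e/\epsilon))$ and $\alpha=\alpha_\kappa-\delta$. By (1) and Proposition 1, the sum over the dyadic intervals of length $h$ satisfies
$$\sum_{|I|=h}G(I)\le C\delta^{-2}h^{1+2\alpha}.\tag{8}$$

*Inexact solutions.* By strong convexity and A1, a pair satisfying (4) at $\lambda_0t$ obeys
$$\|\beta-tx(t)\|\le\sqrt\kappa\,\epsilon_c,\qquad\|\lambda_0z-\zeta(t)\|\le(1+\kappa)\epsilon_c.$$
The first term of $Q$ equals
$$\frac{t_-t_+}4\Big\langle\lambda_0z_+-\lambda_0z_-,\ \frac{\beta_+}{t_+}-\frac{\beta_-}{t_-}\Big\rangle,$$
so it is at most $G(I)+Ch\epsilon_c+8\kappa^{3/2}\epsilon_c^2$. Moreover, $\|\beta_+-\beta_-\|\le Ch+2\sqrt\kappa\,\epsilon_c$. With our choice of $\epsilon_c$, these bounds give
$$Q\le G(I)+C(h\epsilon+h^4)+\epsilon/4.$$

*Counting.* An interval with $h\le c\epsilon^{1/4}$ is therefore split only if $G(I)>\epsilon/2$. There are at most $C\epsilon^{-1/4}$ longer dyadic intervals. By (8), the number of splits is at most
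$$C\epsilon^{-1/4}+\sum_{j\ge0}\min\Big\{2^j,\ \frac{C\,2^{-j(1+2\alpha)}}{\delta^2\epsilon}\Big\}\le C(\delta^2\epsilon)^{-\frac1{2+2\alpha}}\le C\epsilon^{-\frac1{2s_\kappa}}\log\frac e\epsilon.$$

*Cost of a run.* The proximal gradient map $\beta\mapsto\beta^+=\mathrm{soft}_{\lambda/L}(\beta-\nabla F(\beta)/L)$ contracts by $1-1/\kappa$. Its fixed point has norm at most $\sqrt{2/\mu}$. The vector $z=(L(\beta-\beta^+)-\nabla F(\beta))/\lambda$ belongs to $\partial\|\beta^+\|_1$ and satisfies
$$\|\nabla F(\beta^+)+\lambda z\|\le2L\|\beta^+-\beta\|.$$
Starting from zero, (4) thus holds after $C\log(e/\epsilon)$ steps. $\square$

### 6.4 Construction of the hard instances

From now on $\alpha=\alpha_\kappa$ and $s=s_\kappa$, so that
$$\theta=\sin\pi\alpha=\frac{2\sqrt\kappa}{\kappa+1},\qquad\gamma=\cos\pi\alpha=\frac{\kappa-1}{\kappa+1}.$$
We first build a weighted Lasso with a continuum of features. Its path is made of one-sided power kernels, as in Mandelbrot and Van Ness (1968). The distance estimate uses almost orthogonal differences of translates, in the spirit of Greif and Urban (2019).

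Let $\Omega$ be the disjoint union of $[0,\infty)$ and $(-\infty,1]$. Extension by zero identifies $L^2(\Omega)$ with a subspace of $L^2(\mathbb R)^2$.

**Lemma 4.** *There are a self-adjoint operator $A_\Omega$ on $L^2(\Omega)$ with spectrum in $[\mu,L]$, and functions $b,\omega\in L^2(\Omega)$ with $\omega>0$ almost everywhere, such that the minimizers $\beta_t$ of*
$$\frac12\langle\beta,A_\Omega\beta\rangle-\langle b,\beta\rangle+(1+t)\int\omega|\beta|,\qquad t\in[0,1],\tag{9}$$
*satisfy $\max_t\mathrm{dist}(\beta_t,V)\ge cN^{-s}$ for every $N\ge1$ and every subspace $V$ of dimension at most $N$.*

*Proof.* **The operator.** Let $H$ be the Hilbert transform, with kernel $1/(\pi(a-a'))$ and multiplier $-i\,\mathrm{sign}\,\xi$. On $L^2(\mathbb R)^2$, define
$$\mathcal A(f^1,f^2)=\theta^{-1}\big(f^1+\gamma Hf^2,\ f^2-\gamma Hf^1\big).$$
The map $(f^1,f^2)\mapsto(Hf^2,-Hf^1)$ is a self-adjoint involution. The spectrum of $\mathcal A$ is therefore $\{(1\pm\gamma)/\theta\}=\{\mu,L\}$. Let $A_\Omega$ be the compression of $\mathcal A$ to $L^2(\Omega)$.

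**The moving profile.** Put $q=\alpha+1/2\in(1/2,1)$ and
$$x_t(a)=\big((a-t)_+^q,\ (t-a)_+^q\big),\qquad r_t=x_t-(1-t)x_0-tx_1.$$
We have $\|r_t(a)\|\le C(1+|a|)^{q-2}$, so $r_t\in L^1\cap L^2$. For $\xi\ne0$, the Fourier transforms of its two components are
$$\Gamma(q+1)|\xi|^{-q-1}\,e^{\mp i\frac\pi2(q+1)\mathrm{sign}\,\xi}\,\big(e^{-it\xi}-(1-t)-te^{-i\xi}\big),\tag{10}$$
with the minus sign for the first component. Since $e^{i\pi(q+1)}=\theta-i\gamma$, the components satisfy
$$r_t^2=(\theta+\gamma H)r_t^1,\qquad r_t^1=(\theta-\gamma H)r_t^2.$$
Equivalently, $\mathcal Ar_t=Sr_t$, where $S$ swaps the components.

Choose a smooth, compactly supported $\chi$ equal to 1 on $[0,1]$. Set
$$l_t=\chi\cdot\big((1-t)x_0+tx_1\big),\qquad\tilde x_t=r_t+l_t.$$
Then $\tilde x_t\in L^2(\Omega)$. Let $w_t$ be the restriction of $S\tilde x_t$ to $\Omega$, and let $\Sigma\subset\Omega$ consist of the two copies of $[0,1]$. Since $\tilde x_t=x_t$ on $\Sigma$,
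$$\tilde x_t\ge0,\quad0\le w_t\le1,\quad\tilde x_tw_t=0\ \text{ on }\Sigma,\qquad w_t=0\ \text{ on }\Omega\setminus\Sigma.\tag{11}$$
The function $\mathcal A\tilde x_t-S\tilde x_t=\mathcal Al_t-Sl_t$ is affine in $t$. It is bounded, because $l_t$ is Hölder continuous with compact support. Hence there are $g_0,g_1\in L^2(\Omega)\cap L^\infty(\Omega)$ such that
$$A_\Omega\tilde x_t=w_t+g_0-tg_1.$$

**The penalty.** Let $d=(\mathbf 1_{[2,3]},\mathbf 1_{[-2,-1]})$, which is supported in $\Omega\setminus\Sigma$. The sign of the kernel of $H$ shows that $A_\Omega d$ is positive on $\Omega$ and bounded away from zero on $\Sigma$. For all large $K$, the function
$$g=g_1+KA_\Omega d$$
is therefore at least 1 on $\Sigma$. Its zero sets for distinct values of $K$ are disjoint, so we can also choose $K$ such that $g\ne0$ almost everywhere.

Take $m\in L^2(\Omega)$ that vanishes on $\Sigma$ and strictly exceeds $\sup_t|\tilde x_t-tKd|$ elsewhere. The decay of $r_t$ makes this possible. Define
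$$\omega=|g|,\qquad\beta_t=\tilde x_t-tKd+m\,\mathrm{sign}\,g,\qquad b=g_0+g+A_\Omega(m\,\mathrm{sign}\,g).$$
Then
$$b-A_\Omega\beta_t=(1+t)g-w_t.$$
Outside $\Sigma$, the right side equals $(1+t)\,\omega\,\mathrm{sign}\,\beta_t$. On $\Sigma$, we have $\beta_t=\tilde x_t\ge0$. By (11), the right side then lies in $[0,(1+t)\omega]$, and equals $(1+t)\omega$ where $\beta_t>0$. These are the optimality conditions of (9).

**Distance to subspaces.** Let $h=1/(4N)$. For $j=1,\dots,2N$, put
$$t_j=(2j-1)h,\qquad\Delta_j=\beta_{t_j+h}-2\beta_{t_j}+\beta_{t_j-h}.$$
The difference $\beta_t-r_t$ is affine in $t$. By (10), for real coefficients $\eta_j$, the Fourier transform of the first component of $\sum_j\eta_j\Delta_j$ has modulus
$$\Gamma(q+1)|\xi|^{-q-1}(2-2\cos h\xi)\Big|\sum_j\eta_je^{-it_j\xi}\Big|.$$
On $[\pi/(2h),3\pi/(2h)]$, the exponentials are orthogonal and $2-2\cos h\xi\ge2$. As $2q+1=2s$, Plancherel's identity gives
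$$\Big\|\sum_j\eta_j\Delta_j\Big\|^2\ge c\,h^{2s}\sum_j\eta_j^2.$$
All $2N$ eigenvalues of the Gram matrix of the $\Delta_j$ are thus at least $ch^{2s}$. If $\dim V\le N$, the Eckart–Young theorem yields
$$\sum_j\mathrm{dist}(\Delta_j,V)^2\ge cNh^{2s}.$$
We conclude using $\mathrm{dist}(\Delta_j,V)\le4\max_t\mathrm{dist}(\beta_t,V)$. $\square$

**Lemma 5.** *For every $N\ge1$, there are an even $p\ge2N$, a $p\times p$ matrix $A_0$ with $\mu I\preceq A_0\preceq LI$, and a vector $b_0$ with $\|b_0\|\le C$, such that the following holds with $\lambda_0=\|\omega\|/\sqrt p$. For every subspace of dimension at most $N$, there is $\lambda\in[\lambda_0,2\lambda_0]$ at which the minimizer of*
$$\tfrac12\beta^\top A_0\beta-b_0^\top\beta+\lambda\|\beta\|_1$$
*is at distance at least $cN^{-s}$ from that subspace.*

*Proof.* Glue the two half-lines of $\Omega$ into one line. For $p$ a power of 2, cut it into $p$ consecutive intervals $I_j$ of equal mass for the measure $\omega^2da$. The functions $\phi_j=\sqrt p\,\omega\mathbf 1_{I_j}/\|\omega\|$ are orthonormal, and
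$$\int\omega\Big|\sum_j\beta_j\phi_j\Big|=\lambda_0\|\beta\|_1.$$
Restricting (9) to their span gives a problem of the stated form, with $\lambda=(1+t)\lambda_0$.

Let $\Pi_p$ be the orthogonal projection onto this span. Then $(\Pi_pf)/\omega$ is the conditional expectation of $f/\omega$ given the partition, under the normalized measure $\omega^2da$. Jensen's inequality gives $\int\omega|\Pi_pf|\le\int\omega|f|$. The partitions are nested and generate the Borel sets, so martingale convergence gives $\Pi_pf\to f$ in $L^2$. This convergence is uniform on the compact set $\{\beta_t:t\in[0,1]\}$.

Testing with $\Pi_p\beta_t$ shows that the restricted optimal value converges to that of (9), uniformly in $t$. By strong convexity, the restricted minimizers converge uniformly to $\beta_t$. Lemma 4 gives the result for $p$ large enough. $\square$

### 6.5 Proof of the lower bounds

Given $T$, apply Lemma 5 with $N=2T+5$. Add two blocks of $p$ coordinates by setting
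$$A=\mathrm{diag}(A_0,\mu I,LI),\qquad b=(b_0,3\lambda_0\mathbf 1,3\lambda_0\mathbf 1),\qquad X=A^{1/2},\qquad y=X^{-1}b.$$
Then $X^\top X=A$, $X^\top y=b$ and $\|y\|\le C$. Multiply $b$, $y$ and $\lambda_0$ by a constant depending only on $\kappa$, so that $\|y\|\le1$. The path is multiplied by the same constant, and $\lambda_0\sqrt p$ still depends only on $\kappa$.

Every solution $\hat\beta_\lambda$ is constant on each added block. For $\lambda\le2\lambda_0$, these coordinates are at least $\lambda_0/L$.

The next lemma is a resisting oracle argument based on rotations, as in Nemirovski (1992).

**Lemma 6.** *Let $V$ be a subspace of dimension at most $N$ containing $b$. Let $e_\mu$ and $e_L$ be unit vectors orthogonal to $V$, supported in the second and third block respectively. Assume that each has zero sum and entries at most $\sqrt{2/p}$ in absolute value. Then there are an orthogonal matrix $O$ fixing $V$ pointwise and $\lambda^\star\in[\lambda_0,2\lambda_0]$ such that the Lasso solution $\beta'$ for $(XO,y)$ at $\lambda^\star$ satisfies*
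$$cN^{-s}\le\langle e_\mu+e_L,\beta'\rangle\le1.$$

*Proof.* Apply Lemma 5 to the projection of $V$ onto the first block. It gives $\lambda^\star$ and a unit vector $v\perp V$ in that block such that $\beta=\hat\beta_{\lambda^\star}$ satisfies
$$\delta:=\langle v,\beta\rangle\ge cN^{-s}.$$
Put $\delta'=\langle v,A\beta\rangle$ and $\Delta=\delta+|\delta'|$, so that $\Delta\le C$. Since $\mu\ne L$, some $\nu\in\{\mu,L\}$ satisfies $|\nu\delta-\delta'|\ge c\Delta$. Write $e=e_\nu$. Then $Ae=\nu e$ and $e\perp\beta$.

Let $O$ be the rotation of the plane $(v,e)$ with $Ov=\cos\varphi\,v+\sin\varphi\,e$. It fixes $V$. The problem $(XO,y)$ has Gram matrix $A'=O^\top AO$ and the same linear term $b$. We have
$$A'-A=A(O-I)+(O^\top-I)A+(O^\top-I)A(O-I).$$
This matrix has norm at most $C|\varphi|$ and range in $\mathrm{span}(v,Av,e)$. Applying it to $\beta$, we see that $r=(A'-A)\beta$ satisfies
$$\|r-\varphi(\nu\delta-\delta')e\|\le C\varphi^2\Delta.$$

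Relax the penalty by replacing $|\beta_j|$ with $\beta_j$ on the added blocks. The vector $\beta$ solves the relaxed problem for $A$. Let $\beta+d$ solve it for $A'$. Strong convexity gives
$$\|d\|\le\|r\|/\mu\le C|\varphi|\Delta.$$
On the added blocks, the optimality conditions read $A'd+r=0$. By the description of the range of $A'-A$, the restriction of $d$ to these blocks is a multiple $d_ee$ of $e$. Taking the inner product with $e$ gives
$$|\nu d_e+\varphi(\nu\delta-\delta')|\le C\varphi^2\Delta.$$
Choose $|\varphi|$ to be a small constant depending only on $\kappa$, and choose its sign so that $d_e>0$. Then
$$c\Delta\le d_e\le\min\big(1,\ \lambda_0\sqrt{p/2}\,/L\big).$$
The added coordinates of $\beta+d$ remain nonnegative. The relaxed objective is a lower bound on the Lasso objective and agrees with it at $\beta+d$. Hence $\beta'=\beta+d$, and $\langle e_\mu+e_L,\beta'\rangle=d_e$. $\square$

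*Proof of Theorem 2.* Part 1 follows from (3) and Lemma 5, after projecting onto the first block.

For part 2, run the algorithm on $(X,y)$. Let $V$ be spanned by $b$, the indicator vectors of the two added blocks, and the following vectors:

- $v$, for each query $Xv$;
- $X^\top v$, for each query $X^\top v$;
- $\hat\beta_\lambda$ and $A\hat\beta_\lambda$, for each exact solve.

Then $\dim V\le2T+3\le N$. If an orthogonal matrix $O$ fixes $V$ pointwise, all answers are unchanged when $X$ is replaced by $XO$. For exact solves, this follows from $O^\top AO\hat\beta_\lambda=A\hat\beta_\lambda$ and $O^\top b=b$.

In each added block, the vectors orthogonal to $V$ form a subspace of codimension at most $p/2$. A vertex of its intersection with $[-1,1]^p$ has at least $p/2$ entries equal to $\pm1$. Normalizing one such vertex in each block gives vectors $e_\mu,e_L$ as in Lemma 6.

With $O$ given by that lemma, the algorithm returns the same path on $(X,y)$ and on $(XO,y)$. The two exact solutions at $\lambda^\star$ are at distance at least $cN^{-s}$, because $\hat\beta_{\lambda^\star}\perp e_\mu+e_L$. By (3), the output fails on one of the two problems when $\epsilon\le cT^{-2s}$. $\square$

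*Optimality of the constant in Theorem 1.* Fix any $\alpha\in(0,1/2)$, and suppose the inequality held with a constant $K'\in[1,K_\alpha)$. Choose $\kappa$ such that $K'<1/\rho<K_\alpha$. Then $\alpha_\kappa<\alpha$.

Inequality (7) would hold for this $\alpha$ with the factor $\rho K'<1$. Section 6.3 would then give $\epsilon$-paths of rank $O(\epsilon^{-1/(2+2\alpha)})$ on every range $[\lambda_0,2\lambda_0]$, uniformly in the dimension. This contradicts part 1 of Theorem 2. $\square$

### 6.6 Proof of the validation bounds

Run Algorithm 1 with $\epsilon=\mu\epsilon_v^2/18$. By (3),
$$|E_v(\beta_\lambda)-E_v(\hat\beta_\lambda)|\le\epsilon_v/3$$
on the whole range. Any $\tilde\lambda$ that minimizes $E_v(\beta_\lambda)$ to within $\epsilon_v/3$ therefore satisfies (5). Theorem 3 bounds the number of runs.

For the lower bound, use the instance of Section 6.5. Fix $e_\mu$ and $e_L$ in advance, with entries $\pm p^{-1/2}$ in their blocks and zero sum. Take
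$$E_v(\beta)=\big|1-\langle e_\mu+e_L,\beta\rangle/\sqrt2\big|.$$
Run the algorithm on $(X,y)$, and define $V$ as above, counting its output $\tilde\lambda$ as one more solve. Then $\dim V\le N$. Every vector in $V$ is constant on each added block, so $e_\mu$ and $e_L$ are orthogonal to $V$, and Lemma 6 applies.

On $(XO,y)$, the algorithm again returns $\tilde\lambda$. The solution at $\tilde\lambda$ is unchanged and has validation error 1. The solution at $\lambda^\star$ has validation error at most $1-cN^{-s}$. This proves Proposition 2. $\square$
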